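# A short proof of the iteration bound for a kernel-based second-order corrector infeasible interior-point method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kheirfam and Nasrollahi proposed a second-order corrector infeasible interior-point method for linear optimization in the wide neighborhood $\mathcal N(\tau,\beta)$. Their main theorem bounds the number of iterations by $\mathcal O(n^{5/4}\log\varepsilon^{-1})$ for $\tau=\frac{51}{100}$ and fixed $\beta\le\frac1{78}$. We give a short, self-contained proof. As in their work, the problem is solvable, the starting point is a multiple of the all-one vector that dominates an optimal solution, and the method takes the largest admissible predictor step. The proof treats the centering and corrector directions as one vector and controls the nonlinear terms by a sum-of-squares identity. It gives the sharper bound $\mathcal O(n^{7/6}\log\varepsilon^{-1})$ for all fixed $0<\tau<\frac45$ and $0<\beta<1$.

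**Keywords:** Linear optimization, infeasible interior-point methods, wide neighborhoods, second-order corrector, polynomial complexity

**AMS Subject classification:** 90C51, 90C05

## 1. Introduction

Since the work of Karmarkar [3], interior-point methods (IPMs) have been a main source of polynomial algorithms for linear optimization (LO). Infeasible IPMs do not require a starting point that satisfies the equality constraints. Their early analyses are due to Kojima, Megiddo and Mizuno [8], Zhang [17] and Mizuno [11], and Wright [15] gives a textbook account. Second-order correctors became standard after Mehrotra [10], and Zhang and Zhang [18] proved polynomial bounds for methods of that type.

Ai and Zhang [1] obtained the short-step iteration bound in a wide neighborhood by giving separate step sizes to the negative and positive parts of the centering equation. Liu, Yang and Liu [9] carried this approach over to infeasible starting points. Kheirfam [4] gave a predictor-corrector version for semidefinite optimization with the bound $\mathcal O(n^{5/4}\log\varepsilon^{-1})$. Kheirfam and Haghighi [6] combined the wide neighborhood with directions induced by a kernel function.

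Kheirfam and Nasrollahi [7] brought these ingredients together. Their main result [7, Theorem 1] states that the resulting algorithm needs $\mathcal O(n^{5/4}\log\varepsilon^{-1})$ iterations when $\tau=\frac{51}{100}$ and $\beta\le\frac1{78}$. The analysis has eleven lemmas and two corollaries, draws on estimates from [4, 6, 18], and bounds the products of three pairs of directions one at a time.

We prove that theorem with three lemmas and no imported estimates. The first is the classical bound on an infeasible Newton direction, the second is a one-line identity, and the third exhibits an admissible step. Two observations shorten the argument.

* The centering and corrector directions satisfy the same homogeneous constraints. After they are added, one norm estimate covers both.
* The algorithm gives the corrector four times the weight needed to cancel the second-order error. The surplus has a favorable sign, up to a harmless term, and it absorbs the mixed products when a square is completed.

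The surplus is the term $-\frac34\alpha_1^2\Delta x_-\Delta s_-$, which is missing from the expansion [7, (9)]. Keeping it repairs this omission and lowers the exponent from $\frac54$ to $\frac76$. We also verify the decrease factor $1-\alpha_1/10$ that the algorithm requires, whereas [7, Lemma 8] asserts only $1-\alpha_1/250$. The result holds for the starting point of [7] and all fixed $0<\tau<\frac45$, $0<\beta<1$. The improvement concerns this particular algorithm, since other infeasible IPMs attain $\mathcal O(n\log\varepsilon^{-1})$ [5, 11, 13].

Several ideas in the proof come from earlier work. Lemma 1 follows the standard argument of [11, 17] and [15, Chapter 6]. The contraction of the positive part in Lemma 3 is the mechanism of Ai and Zhang [1]. One-sided estimates of the second-order term through $4pq\le(p+q)^2$ appear in [12] and, for Mehrotra-type correctors, in [14]. Yamashita and Yang [16] recently studied an amplified second-order term in an arc-search method, where the worst-case bound is inherited from an unamplified fallback step.

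Section 2 fixes the setting and Section 3 states the algorithm. Section 4 contains the proof, and Section 5 concludes.

**Notations.** We write $e$ for the all-one vector and $\|\cdot\|$ for the Euclidean norm. Products, quotients, powers and inequalities of vectors are componentwise. We put $z^+=\max\{z,0\}$ and $z^-=\min\{z,0\}$, so that $z=z^++z^-$. The inequality $\|zz'\|\le\|z\|\|z'\|$ is used without comment.

## 2. Preliminaries

Let $A\in R^{m\times n}$ have rank $m$, and let $b\in R^m$ and $c\in R^n$. We assume that the problems

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}$$

have an optimal solution $(x^*,y^*,s^*)$. Then $(x^*)^Ts^*=0$. For a point $(x,y,s)$ with $x,s>0$, put

$$r_p=b-Ax,\qquad r_d=c-A^Ty-s,\qquad \mu=\frac{x^Ts}{n},\qquad w=\frac{xs}{\mu}.$$

Given $\tau,\beta\in(0,1)$, the wide neighborhood is

$$\mathcal N(\tau,\beta)=\big\{(x,y,s):\ x,s>0,\ \|(\tau e-w)^+\|\le\beta\tau\big\}.$$

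Its points satisfy $e^Tw=n$ and $w\ge\gamma e$, where $\gamma=(1-\beta)\tau$.

The classical Newton direction has $s\Delta x+x\Delta s=\mu(\tau e-w)$. The kernel function $\frac12(t-1/t)^2$ from [2] replaces this right-hand side by

$$(xs)^{-1}\big(\tau^2\mu^2e-(xs)^2\big)=\mu r,\qquad\text{where } r=\tau^2w^{-1}-w.$$

## 3. The infeasible-interior-point algorithm

The method of [7] computes two predictor directions and a corrector from the systems

$$A\Delta x_-=r_p,\qquad A^T\Delta y_-+\Delta s_-=r_d,\qquad s\Delta x_-+x\Delta s_-=\mu r^-,\tag{1}$$

$$A\Delta x_+=0,\qquad A^T\Delta y_++\Delta s_+=0,\qquad s\Delta x_++x\Delta s_+=\mu r^+,\tag{2}$$

$$A\Delta x^c=0,\qquad A^T\Delta y^c+\Delta s^c=0,\qquad s\Delta x^c+x\Delta s^c=-\Delta x_-\Delta s_-.\tag{3}$$

Each has a unique solution, because $A$ has full row rank and $x,s>0$. For $\alpha=(\alpha_1,\alpha_2)\in(0,1]^2$, let

$$x(\alpha)=x+\frac{\alpha_1}{2}\Delta x_-+\alpha_2\Delta x_++\alpha_1^2\Delta x^c.\tag{4}$$

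Define $y(\alpha)$ and $s(\alpha)$ in the same way, and put $\mu(\alpha)=x(\alpha)^Ts(\alpha)/n$. We call $\alpha$ *admissible* if

$$\Big(1-\frac{\alpha_1}{2}\Big)\mu\le\mu(\alpha)\le\Big(1-\frac{\alpha_1}{10}\Big)\mu\quad\text{and}\quad(x(\alpha),y(\alpha),s(\alpha))\in\mathcal N(\tau,\beta).\tag{5}$$

These are conditions (10)–(12) of [7]. The starting point has arbitrary $y^0$ and

$$x^0=s^0=\rho e,\qquad \rho>0,\qquad \rho\ge\|x^*+s^*\|_\infty.\tag{6}$$

This includes the choice $\rho=\|x^*\|_\infty+\|s^*\|_\infty$ of [7, (14)].

> **Algorithm 1** (Kheirfam and Nasrollahi [7])
>
> **Input:** $\varepsilon\in(0,1)$, parameters $\tau,\beta$, and a starting point as in (6), with $\mu_0=\rho^2$.
>
> **Step 1:** Stop if $\mu\le\varepsilon\mu_0$.
>
> **Step 2:** Solve (1), (2) and (3).
>
> **Step 3:** Choose an admissible $\alpha$ with the largest $\alpha_1$.
>
> **Step 4:** Move to $(x(\alpha),y(\alpha),s(\alpha))$ and return to Step 1.

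As in the proof of [7, Theorem 1], the size of a step is measured by $\alpha_1$, and the accuracy is relative to $\mu_0$. For the absolute test $\mu\le\varepsilon$, replace $\varepsilon$ by $\varepsilon/\mu_0$. The maximum in Step 3 need not be attained or computed exactly: we allow any admissible pair whose $\alpha_1$ is at least half the supremum.

A step multiplies both residuals by $1-\alpha_1/2$, and by (5) it multiplies $\mu$ by at least this factor. The starting point has $w=e$, so it lies in $\mathcal N(\tau,\beta)$. By induction, every iterate lies in $\mathcal N(\tau,\beta)$ and satisfies

$$(r_p,r_d)=\nu(r_p^0,r_d^0),\qquad \nu\mu_0\le\mu\tag{7}$$

for some $\nu\in(0,1]$, where $r_p^0,r_d^0$ are the initial residuals.

## 4. Analysis of the algorithm

Fix $0<\tau<\frac45$ and $0<\beta<1$. We use two constants that depend only on $\tau$ and $\beta$:

$$K=\frac5{\sqrt\gamma},\qquad \delta=\min\Big\{\frac{\gamma^2}{9K^2},\ \frac{4/5-\tau}{9K^2},\ \frac{\sqrt{\beta\tau}}{K^3}\Big\}.\tag{8}$$

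Let $(x,y,s)$ be an iterate, and put $h=\tau e-w$, so that $\|h^+\|\le\beta\tau$. Since $r=(e+\tau w^{-1})h$ and $w+r^-=\min\{w,\tau^2w^{-1}\}\ge\gamma^2w^{-1}$, we have

$$2h^-\le r^-\le h^-,\qquad h^+\le r^+\le\tfrac2\gamma h^+,\qquad |r^-|\le w-\gamma^2w^{-1}\le w.\tag{9}$$

Moreover, $e^Th^-\le e^Th=-(1-\tau)n$ and $e^Tw^{-1}\ge n^2/e^Tw=n$. Hence

$$-(1-\gamma^2)n\le e^Tr^-\le-(1-\tau)n,\qquad \|r^+\|\le 2/\gamma\le K^2.\tag{10}$$

Put $v=\sqrt w$, and scale each of the three directions by $dx=v\Delta x/x$ and $ds=v\Delta s/s$. Then

$$v(dx+ds)=\frac{s\Delta x+x\Delta s}{\mu},\qquad dx\,ds=\frac{\Delta x\Delta s}{\mu}.$$

In particular, $dx$ and $ds$ are orthogonal whenever $\Delta x\in\ker A$ and $\Delta s\in\operatorname{range}A^T$.

**Lemma 1.** *We have $\|dx_-\|\le Kn$ and $\|ds_-\|\le Kn$.*

*Proof.* By (7), the point $(\hat x,\hat y,\hat s)=\nu(x^0,y^0,s^0)+(1-\nu)(x^*,y^*,s^*)$ has the same residuals as $(x,y,s)$. Thus $(x-\hat x)^T(s-\hat s)=0$. By (6) and (7),

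$$\hat x^T\hat s=\nu^2n\rho^2+\nu(1-\nu)\rho\,e^T(x^*+s^*)\le\nu n\rho^2\le n\mu.$$

Since $\hat x,\hat s\ge\nu\rho e$, it follows that

$$\nu\rho\,e^T(x+s)\le x^T\hat s+s^T\hat x=x^Ts+\hat x^T\hat s\le2n\mu.$$

Let $f=\nu v(x^0-x^*)/x$ and $g=\nu v(s^0-s^*)/s$. These vectors are nonnegative. From $v/x=s/(\mu v)$ and $v/s=x/(\mu v)$ we get

$$\|f\|+\|g\|\le e^T(f+g)\le\frac{\nu\rho\,e^T(x+s)}{\mu\sqrt\gamma}\le\frac{2n}{\sqrt\gamma}.$$

By (1) and (7), $\Delta x_-+\nu(x^0-x^*)\in\ker A$ and $\Delta s_-+\nu(s^0-s^*)\in\operatorname{range}A^T$. Hence $dx_-+f$ and $ds_-+g$ are orthogonal, and neither is longer than their sum $r^-/v+f+g$. Since $\|r^-/v\|\le\|v\|=\sqrt n$ by (9), both $\|dx_-\|$ and $\|ds_-\|$ are at most $\sqrt n+4n/\sqrt\gamma\le Kn$. □

In the next inequality, $p,q$ will be the step along (1), and $\bar p,\bar q$ the rest of the step. The difference $p-q$, which may be large, does not occur in the lower bound.

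**Lemma 2.** *For all real $p,q,\bar p,\bar q$,*

$$(p+\bar p)(q+\bar q)-4pq\ \ge\ -(p+q)^2-\tfrac13(\bar p-\bar q)^2.$$

*Proof.* The left side minus the right side equals $\frac14(p+q+\bar p+\bar q)^2+\frac1{12}(3p-3q-\bar p+\bar q)^2$. □

**Lemma 3.** *The pair $\alpha_1=2\delta n^{-7/6}$, $\alpha_2=\delta^2n^{-2/3}$ is admissible.*

*Proof.* Put $\theta=\alpha_1/2$ and $u=n\theta=\delta n^{-1/6}$. By (8), we have $\theta\le\frac14$, $\alpha_2\le1$ and $K^2u\le1$. Also,

$$\alpha_2\le u^2\le\delta u=\alpha_2\sqrt n.\tag{11}$$

Split the scaled step into

$$(p,q)=\theta(dx_-,ds_-),\qquad(\bar p,\bar q)=\alpha_2(dx_+,ds_+)+4\theta^2(dx^c,ds^c).$$

Systems (1)–(3) give

$$v(p+q)=\theta r^-,\qquad v(\bar p+\bar q)=\alpha_2r^+-4pq,\qquad\bar p^T\bar q=0.$$

Lemma 1 gives $\|p\|,\|q\|\le Ku$. By orthogonality, (10) and (11),

$$\|\bar p\|,\|\bar q\|\le\|\bar p-\bar q\|=\|\bar p+\bar q\|\le\frac{K^2\alpha_2+4K^2u^2}{\sqrt\gamma}\le K^3u^2\le Ku.\tag{12}$$

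*Positivity.* The vectors $p+\bar p$ and $q+\bar q$ have norm at most $2Ku\le2/K<\sqrt\gamma\le\min_iv_i$. Therefore $x(\alpha)=\frac xv(v+p+\bar p)$ and $s(\alpha)=\frac sv(v+q+\bar q)$ are positive. Multiplying them gives

$$w':=\frac{x(\alpha)s(\alpha)}{\mu}=w+\theta r^-+\alpha_2r^++E,\qquad E=(p+\bar p)(q+\bar q)-4pq.\tag{13}$$

*Duality gap.* By the Cauchy–Schwarz inequality, (10) and (11),

$$|e^T(\alpha_2r^++E)|\le K^2\alpha_2\sqrt n+8K^2u^2\le9K^2\delta\,n\theta.$$

Averaging the components of (13) and using (10) and (8), we obtain

$$1-\theta\le1-\theta(1-\gamma^2+9K^2\delta)\le\frac{\mu(\alpha)}\mu\le1-\theta(1-\tau-9K^2\delta)\le1-\frac\theta5.$$

These are the two inequalities in (5).

*Neighborhood.* Since $|r^-|\le w$, we have $(p+q)^2=\theta^2(r^-)^2/w\le-\theta r^-$. Lemma 2, applied to each component, gives $E\ge\theta r^--\frac13(\bar p-\bar q)^2$. By (13) and (9),

$$\begin{aligned}\tau e-w'&\le h-2\theta r^--\alpha_2r^++\tfrac13(\bar p-\bar q)^2\\&\le(1-4\theta)h^-+(1-\alpha_2)h^++\tfrac13(\bar p-\bar q)^2.\end{aligned}$$

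The first term in the last line is nonpositive. Using (12), $u^4=\delta^2\alpha_2$ and $K^6\delta^2\le\beta\tau$, we find

$$\|(\tau e-w')^+\|\le(1-\alpha_2)\beta\tau+\tfrac13K^6\delta^2\alpha_2\le\beta\tau.$$

Finally, $0<\mu(\alpha)\le\mu$ implies $x(\alpha)s(\alpha)/\mu(\alpha)\ge w'$. So the new point lies in $\mathcal N(\tau,\beta)$. □

The iteration bound now follows.

**Theorem 1.** *Let $0<\tau<\frac45$ and $0<\beta<1$, and let $\delta=\delta(\tau,\beta)$ be given by (8). Suppose that $A$ has full row rank, that an optimal solution exists, and that the starting point satisfies (6). Then Algorithm 1 is well defined and stops after at most*

$$\big\lceil10\,\delta^{-1}n^{7/6}\log\varepsilon^{-1}\big\rceil$$

*iterations, at a point with*

$$\mu\le\varepsilon\mu_0,\qquad\|b-Ax\|\le\varepsilon\|b-Ax^0\|,\qquad\|c-s-A^Ty\|\le\varepsilon\|c-s^0-A^Ty^0\|.$$

*In particular, for $\tau=\frac{51}{100}$ and fixed $0<\beta\le\frac1{78}$ it stops within $\mathcal O(n^{5/4}\log\varepsilon^{-1})$ iterations, which is [7, Theorem 1].*

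*Proof.* By Lemma 3, an admissible pair exists at every iterate, and the chosen pair has $\alpha_1\ge\delta n^{-7/6}$. By (5), after $k$ steps we have $\mu\le\mu_0\exp(-k\delta n^{-7/6}/10)$. This gives the iteration count. At termination, (7) gives $\nu\le\mu/\mu_0\le\varepsilon$, and the residual bounds follow. □

**Remark 1.** One could also remove the term missing from [7, (9)] by changing the corrector weight in (4) to $\alpha_1^2/4$. The same proof gives $\mathcal O(n^{5/4}\log\varepsilon^{-1})$ for that variant, without Lemma 2.

Decrease $\delta$ so that $3K^4\delta\le\beta\tau$, and take $u=\delta n^{-1/4}$, $\theta=u/n$ and $\alpha_2=\delta^2n^{-3/4}$. Then (11) holds and $u^3=\delta\alpha_2$. With $\theta^2$ and $pq$ in place of $4\theta^2$ and $4pq$, the bound (12) and the positivity and gap arguments remain valid. Now $E=p\bar q+q\bar p+\bar p\bar q$, so (12) gives $\|E\|\le3K^4u^3\le\alpha_2\beta\tau$. By (9), $\tau e-w'\le(1-\alpha_2)h^+-E$, and hence $\|(\tau e-w')^+\|\le\beta\tau$. Thus a step with $\alpha_1=2\delta n^{-5/4}$ is admissible, and the proof of Theorem 1 applies.

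## 5. Conclusions

The complexity theorem of Kheirfam and Nasrollahi follows from the classical bound on the infeasible direction, one estimate for the rest of the step, and one completed square. Under the assumptions of Theorem 1, the extra weight on the corrector leaves a loss of centrality of order $(n\alpha_1)^4$. A centering step of order $\sqrt n\,\alpha_1$ compensates for this loss when $\alpha_1$ is a small multiple of $n^{-7/6}$, which gives the bound $\mathcal O(n^{7/6}\log\varepsilon^{-1})$. We do not know whether this exponent is sharp for the algorithm.
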